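# Factorised Representations under Projection: Torso Width and Two Dichotomies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorised databases store a query result as a $\{\cup,\times\}$-circuit, also called a d-representation or DNNF. For join queries of bounded arity, the worst-case circuit size on databases of size $N$ is governed by treewidth. We ask what replaces treewidth when the query has projections. The answer depends on whether unions are required to be disjoint, that is, whether the circuit is deterministic.

For conjunctive queries that are cores and have bounded arity, we determine both exponents up to a constant factor. General circuits have worst-case size $N^{\Theta(\mathsf{ttw}+1)}$, where $\mathsf{ttw}$ is the torso treewidth of the set of free variables. Deterministic circuits have worst-case size $N^{\Theta(\mathsf{ctw}+1)}$, where $\mathsf{ctw}$ is the treewidth of the contract of the query. For cores of arbitrary arity, each exponent lies between $\Omega(w)$ and $O(w\sqrt{\log 2w})$, where $w$ is an adaptive version of the respective measure. This gives a dichotomy for each circuit model.

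All bounds are unconditional. They concern circuit size for a fixed query, not construction time. The lower bound for general circuits uses databases built from harmonic functions on the query graph.

## 1 Introduction

The result of a query can be far larger than the database. A $\{\cup,\times\}$-circuit avoids listing it by assembling it from single values, using unions and Cartesian products and sharing intermediate relations [OZ15]. If all unions are disjoint, the circuit is *deterministic*, and its tuples can be counted in one pass.

Berkholz and Vinall-Smeeth [BV23, BV25] determined the limits of this format for join queries. For bounded arity, the worst-case size is $N^{\Theta(\mathsf{tw})}$, with or without determinism. For unbounded arity, the exponent is bounded exactly on classes of bounded submodular width. Schoell and Vinall-Smeeth [SV27] have since sharpened the lower bounds and treated several restricted circuit classes, again for join queries.

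We study the following question: *how succinctly can the result be represented if only some of the variables are output?*

**Example 1.** The answers of the star query $Q_k(x_1,\dots,x_k)=\exists y\,\bigwedge_{i} E(x_i,y)$ are computed by the circuit

$$\bigcup_{b}\ \prod_{i=1}^{k}\ \bigcup_{a\,:\,(a,b)\in E} x_i\mapsto a,$$

which has size $O(kN)$. Now attach a large clique of quantified variables to $y$, using new relation symbols. This only changes the range of the outer union, so the size stays linear although the treewidth is large.

The circuit is not deterministic, since an answer may have several witnesses $b$. Our results show that deterministic circuits for $Q_k$ need exponent at least $k/6$, although $Q_k$ has treewidth one.

So treewidth can be wrong in both directions. Let $G$ be the Gaifman graph of a query $Q$ and $S$ its set of free variables. The *torso* $G\langle U\rangle$ is obtained by deleting all vertices outside $U$ and turning the neighbourhood of each deleted component into a clique. Put

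$$\mathsf{ttw}(Q)=\min_{U\supseteq S}\mathsf{tw}(G\langle U\rangle),\qquad \mathsf{ctw}(Q)=\mathsf{tw}(G\langle S\rangle).$$

Let $\mathsf{ex}(Q)$ be the infimum of all $c$ such that the answers of $Q$ on every database of size $N$ have a circuit of size $O(N^c)$. Define $\mathsf{dex}(Q)$ in the same way for deterministic circuits. Every query is equivalent to a *core*, so it suffices to classify cores. Throughout, queries have at least one free variable.

**Theorem 2.** *If a conjunctive query $Q$ is a core and has arity at most $r$, then*

$$\frac{\mathsf{ttw}(Q)+1}{3r}\le \mathsf{ex}(Q)\le \mathsf{ttw}(Q)+1,\qquad \frac{\mathsf{ctw}(Q)+1}{6r}\le \mathsf{dex}(Q)\le \mathsf{ctw}(Q)+1 .$$

For unbounded arity we weigh bags by fractional independent sets, as in Marx's adaptive width [Mar11]. This turns $\mathsf{ttw}$ and $\mathsf{ctw}$ into measures $\mathsf{taw}$ and $\mathsf{caw}$, defined in Section 2.

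**Theorem 3.** *There is an absolute constant $C$ with the following property. If a conjunctive query $Q$ is a core, $a=\mathsf{taw}(Q)$ and $b=\mathsf{caw}(Q)$, then*

$$\frac a3\le \mathsf{ex}(Q)\le Ca\sqrt{\log 2a},\qquad \frac b6\le \mathsf{dex}(Q)\le Cb\sqrt{\log 2b}.$$

**Corollary 4.** *A class of conjunctive queries has circuits of size $g(Q)\cdot N^{O(1)}$, for some function $g$, if and only if its cores have bounded $\mathsf{taw}$. It has deterministic circuits of such size if and only if its cores have bounded $\mathsf{caw}$.*

For join queries both measures equal adaptive width, which is bounded exactly when submodular width is [Mar13]. The dichotomy of [BV25] for circuit size is therefore a special case.

**Techniques.** As in [BV25], we bound the size of rectangle covers, following [BCMS16]. The hard instances must be different, because dense random graphs do not survive projection. If no two free variables are adjacent, then with high probability every assignment to them extends to a homomorphism into such a graph. One could instead route values through the quantified variables, but the embedding theorem of [Mar10] loses a logarithmic factor.

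We let variables range over integer vectors and let the atoms prescribe inner products. This fixes the value of a positive definite quadratic form, the *energy*. For many answers, the prescribed energy is the least that any extension can have. Two such answers in one rectangle satisfy a monotonicity inequality, which makes the rectangle small. The saving is measured by the rank of a block of a Schur complement, and generically this rank is at least the size of a minimum vertex cut. One database is therefore hard for all cuts at once.

For deterministic circuits, each quantified component certifies that one of several bilinear tests on its free neighbours succeeds. The answer set then correlates with a quadratic character, while each rectangle has very small correlation with it.

Several ingredients are borrowed. Fixing inner products by the pigeonhole principle is Behrend's idea [Beh46], and Vrana and Christandl [VC17] use quadratic forms that split into local terms. The link between generic networks and disjoint paths appears in [LLW88, CIM98], and we use Minty's parametrisation of monotone sets [Min62]. Discrepancy arguments against disjoint covers appear in [Sau03, BCMS16]. The upper bounds of Theorem 3 adapt the potential function and rounding argument of [Mar13]. They combine these with a minimax step as in [Lan26], and with the theorem of [ARV09] applied to a small net, in the spirit of [FHL08].

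**Further related work.** Olteanu and Závodný [OZ15] allow projections, but their lower bounds concern representations that follow a d-tree. That projection is free in DNNF is due to Darwiche [Dar01], and the analogous fact for tree automata underlies approximate counting of query answers [ACJR21]. The graph $G\langle S\rangle$ is the *contract* from the conditional classifications of exact counting [DM13, CM15]. Our deterministic bounds are an unconditional counterpart of those results for circuit size. Torso treewidth has been studied, under several names, in graph theory and parameterised complexity [JS24, HLMR24, PTW25].

## 2 Preliminaries

**Functions and Sets.** We write $f|_X$ for the restriction of a function to $X$, and $f\times g$ for the union of two functions with disjoint domains. Both operations extend to sets of functions. For a real-valued $\mu$ we put $\mu(X)=\sum_{v\in X}\mu(v)$. Logarithms have base two. Constant factors in size bounds may depend on the query and on parameters fixed along with it.

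**Graphs and Hypergraphs.** A path may consist of a single vertex. For a vertex set $C$ of a graph $G$, let $\partial C$ be the set of vertices outside $C$ with a neighbour in $C$. The torso $G\langle U\rangle$ has vertex set $U$, and two vertices are adjacent if some path joins them with no inner vertex in $U$. A *fractional independent set* of a hypergraph $H=(V,E_H)$ is a map $\mu\colon V\to[0,1]$ with $\mu(e)\le 1$ for all $e\in E_H$.

**Structures and Queries.** A *conjunctive query* is a pair $Q=(\mathcal A,S)$. Here $\mathcal A$ is a finite relational structure with universe $V$, and $\emptyset\ne S\subseteq V$. All arities are positive, and every element of $V$ occurs in a tuple. The hypergraph $H$ of $Q$ has one edge for each set underlying a tuple. The Gaifman graph $G$ joins distinct vertices that share an edge of $H$.

A database is a finite structure $\mathcal B$ of the same signature, and its size $\|\mathcal B\|$ is its number of tuples. The set of *answers* is $Q(\mathcal B)=\operatorname{Hom}(\mathcal A,\mathcal B)|_S$. The query is a *core* if every endomorphism of $\mathcal A$ that fixes $S$ pointwise is an automorphism. Every query has the same answers as a core, which is unique up to isomorphism [CM77].

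**Width Measures.** A *tree decomposition* $(T,\beta)$ of a graph assigns a bag $\beta(t)$ of vertices to each node of a tree. Every edge lies in a bag, and the bags containing a given vertex form a non-empty subtree. Every clique then lies in a bag. Treewidth is the least possible size of a largest bag, minus one.

For vertex weights $\mu$, let $\mathsf w_\mu(G)$ be the least possible weight of a heaviest bag, and let $\mathsf w_\mu(G,S)=\min_{U\supseteq S}\mathsf w_\mu(G\langle U\rangle)$. The *torso adaptive width* and *contract adaptive width* are

$$\mathsf{taw}(Q)=\max_\mu \mathsf w_\mu(G,S),\qquad \mathsf{caw}(Q)=\max_\mu \mathsf w_\mu(G\langle S\rangle),$$

where $\mu$ ranges over the fractional independent sets of $H$. Both are at least one. Note that $\mathsf w_\mu(G\langle S\rangle)=\mathsf w_\mu(G\langle S\rangle,S)$.

## 3 Query Answers and $\{\cup,\times\}$-Circuits

**Definition 5.** A *$\{\cup,\times\}$-circuit* is a directed acyclic graph with one output. Its inputs are labelled $x\mapsto d$, and every other gate is a $\cup$-gate or $\times$-gate with two children. Let $\mathsf{var}(g)$ be the set of variables occurring at or below $g$. The children of a $\times$-gate must have disjoint variable sets, and those of a $\cup$-gate equal ones.

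Each gate $g$ computes a set of functions on $\mathsf{var}(g)$ in the evident way. The circuit is *deterministic* if the children of every $\cup$-gate compute disjoint sets. Its size is its number of gates. The empty circuit computes $\emptyset$.

Two operations do not increase the size [Dar01]:

- *Restriction* to smaller domains replaces the unwanted inputs by $\emptyset$ and simplifies. It preserves determinism.
- *Projection* to a non-empty set of variables removes all gates without such a variable and bypasses the $\times$-gates left with one child. It may destroy determinism.

### 3.1 Upper Bounds on Representation Size

Call a finite set $P$ of functions on $V$ *$G$-local* if it is defined by a conjunction of conditions, each involving only the values on one clique of $G$. The set $\operatorname{Hom}(\mathcal A,\mathcal B)$ is an example. The next lemma combines the construction of [OZ15] with projection.

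**Lemma 6.** *Let $P$ be $G$-local and $S\subseteq U\subseteq V$. Then $P|_U$ is $G\langle U\rangle$-local. If $(T,\beta)$ is a tree decomposition of $G\langle U\rangle$, then $P|_S$ has a circuit of size $O\big(\sum_t \big|P|_{\beta(t)}\big|\big)$. The circuit is deterministic if $U=S$.*

*Proof.* Every clique lies in $U$ or in $C\cup\partial C$ for a component $C$ of $G-U$. Quantifying out $C$ leaves a condition on $\partial C$, which is a clique of the torso. This proves the first claim.

Root $T$. Consider a node $t$ and an assignment $p$, occurring in $P$, to the vertices that $t$ shares with its parent. We create a gate for the extensions of $p$ to the vertices that occur only at or below $t$, omitting the gate if there are no such vertices. It is a union over all $p'\in P|_{\beta(t)}$ extending $p$. The term for $p'$ is the product of the inputs for the new vertices of $\beta(t)$ and the children's gates selected by $p'$.

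By locality, the root computes $P|_U$. Different terms of a union disagree on a new vertex, so the circuit is deterministic. Finally, project to $S$. ∎

Each variable takes at most $\|\mathcal B\|$ values in $\operatorname{Hom}(\mathcal A,\mathcal B)$. Hence Lemma 6 gives both upper bounds of Theorem 2.

## 4 Lower Bounds via Rectangle Covers

For a partition $(X,Y)$ of $S$, a set $\mathcal R$ of functions on $S$ is an *$(X,Y)$-rectangle* if $\mathcal R=\mathcal R|_X\times\mathcal R|_Y$.

In this section $G$ is any graph on a set $V\supseteq S$, with weights $\mu\colon V\to[0,1]$. For $X\subseteq S$, let $\kappa(X)$ be the least weight of a vertex set meeting all paths from $X$ to $S\setminus X$. Such a set may contain vertices of $S$.

A circuit partitions only the free variables, so we need to find a highly connected partition among those. The argument follows the comparison of branchwidth and treewidth in [RS91].

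**Lemma 7.** *Let $T$ be a rooted full binary tree with leaf set $S$, and let $S_t$ be the set of leaves at or below $t$. If $\kappa(S_t)\le k$ for all $t$, then $\mathsf w_\mu(G,S)\le\max(3k,k+1)$.*

*Proof.* A *separation* is a pair $(A,B)$ with $A\cup B=V$ and no edge between $A\setminus B$ and $B\setminus A$. Its order is $\mu(A\cap B)$. It is an *$X$-separation* if $X\subseteq A$ and $S\setminus X\subseteq B$. The least order of an $X$-separation is $\kappa(X)$, and we call those of this order *optimal*. Write $(A,B)\le(A',B')$ if $A\subseteq A'$ and $B\supseteq B'$.

Let $(A,B)$ be $\le$-minimal among the optimal $X$-separations, and let $(A',B')$ be an optimal $X'$-separation with $X'\supseteq X$. Then $(A\cap A',B\cup B')$ is an $X$-separation and $(A\cup A',B\cap B')$ is an $X'$-separation. Their orders sum to $\kappa(X)+\kappa(X')$, so both are optimal. By minimality, $(A,B)\le(A',B')$.

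Assign $(V,\emptyset)$ to the root, and a $\le$-minimal optimal $S_t$-separation $(A_t,B_t)$ to every other node $t$. If $t$ has children $c,c'$, the previous paragraph gives

$$(A_c,B_c)\le(A_t,B_t)\quad\text{and}\quad(A_c,B_c)\le(B_{c'},A_{c'}).\tag{1}$$

Put $V_t=A_t\cap B_c\cap B_{c'}$ for inner nodes and $V_t=A_t$ for leaves. Let $Z_t=A_t\cap B_t$.

The sets $V_t$ form a tree decomposition of $G$. To find a bag containing a given vertex or edge, descend from the root for as long as some child $c$ has it inside $A_c$. By (1), bags at or below $t$ lie in $A_t$, and all other bags lie in $B_t$. Also by (1), $Z_t$ lies in the bags of both $t$ and its parent. So a vertex in two bags lies in all bags between them.

Let $U=S\cup\bigcup_t Z_t$. A vertex outside $U$ lies in only one bag. Hence every path with no inner vertex in $U$ lies within one bag, and the sets $V_t\cap U$ form a tree decomposition of $G\langle U\rangle$.

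A vertex of $U$ that lies in only one bag belongs to $S$, and that bag is the one at its own leaf. Therefore $V_t\cap U\subseteq Z_t\cup Z_c\cup Z_{c'}$ at inner nodes, and $V_t\cap U\subseteq Z_t\cup S_t$ at leaves. ∎

**Lemma 8.** *Suppose $w=\mathsf w_\mu(G,S)\ge 3/2$. A set computed by a circuit of size $s$ with variable set $S$ is a union of at most $s$ rectangles, each with a partition $(X,Y)$ satisfying $\kappa(X)\ge w/3$. If the circuit is deterministic, the rectangles can be chosen disjoint.*

*Proof.* We adapt [BCMS16]. A *proof tree* starts at the output and selects one child of each $\cup$-gate and both children of each $\times$-gate that it reaches. It produces one function, and the circuit computes exactly the functions produced in this way.

The $\times$-gates and inputs of a proof tree form a binary tree with leaf set $S$. Since $w-1\ge w/3$, Lemma 7 shows that the proof tree contains a gate $g$ with $\kappa(\mathsf{var}(g))\ge w/3$.

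List all such gates as $g_1,g_2,\dots$. Let $\mathcal R_i$ consist of the functions produced by proof trees that contain $g_i$ but no earlier gate of the list. Exchanging the parts below $g_i$ of two such trees gives another such tree. So $\mathcal R_i$ is a rectangle with $X=\mathsf{var}(g_i)$. In a deterministic circuit each function has at most one proof tree, so the $\mathcal R_i$ are disjoint. ∎

## 5 Tight Lower Bounds for the Bounded Arity Case

We prove the lower bounds of Theorem 3, for arbitrary arity, and then deduce Theorem 2. Fix a core $Q$.

### 5.1 Simplifying the Structures

An *instance* consists of a finite domain $D_v$ for every $v\in V$ and a relation $R_e\subseteq\prod_{v\in e}D_v$ for every $e\in E_H$. Its size is $\sum_e|R_e|$. A *solution* is an assignment satisfying all relations, and an *answer* is the restriction of a solution to $S$. The next lemma extends the individualisation argument of [BV23] to cores.

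**Lemma 9.** *For every instance of size $N$ there is a database $\mathcal B$ of size $O(N)$ such that every circuit for $Q(\mathcal B)$ yields a circuit for the answers of the instance. The size does not grow and determinism is preserved.*

*Proof.* The elements of $\mathcal B$ are the pairs $(v,d)$ with $d\in D_v$. For each tuple $(v_1,\dots,v_j)\in R^{\mathcal A}$, with underlying set $e$, and each $p\in R_e$, put $((v_i,p(v_i)))_{i\le j}$ into $R^{\mathcal B}$. The map $\pi(v,d)=v$ is a homomorphism from $\mathcal B$ to $\mathcal A$. Solutions correspond to the homomorphisms $h$ with $\pi h=\mathrm{id}$.

Restrict each $x\in S$ to $\pi^{-1}(x)$. If $h|_S$ survives, then $\alpha=\pi h$ fixes $S$ pointwise and is therefore an automorphism. Thus $h\alpha^{-1}$ is a solution that agrees with $h$ on $S$. ∎

Giving one free variable $n$ values and every other variable one value shows that $\mathsf{dex}(Q)\ge\mathsf{ex}(Q)\ge1$. The lower bounds of Theorem 3 are therefore trivial when the width is at most $3$.

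Both $\mathsf w_\mu(G,S)$ and $\mathsf w_\mu(G\langle S\rangle)$ are continuous in $\mu$. So it suffices to consider a fractional independent set $\mu$ with positive rational values. Let $L$ be a common denominator of these values.

The *blow-up* of a graph replaces each vertex $v$ by $L\mu(v)$ copies and joins all copies of adjacent vertices. Write $\hat X$ for the set of copies of vertices in $X$. Then $|\hat e|\le L$ for all $e\in E_H$.

**Observation 10.** *For every partition $(X,Y)$ of $S$, the blow-up contains $L\kappa(X)$ disjoint paths from $\hat X$ to $\hat Y$ with no inner vertex in $\hat S$.*

Indeed, if a set separates $\hat X$ from $\hat Y$, then the vertices all of whose copies it contains separate $X$ from $Y$. Now apply Menger's theorem and shorten the paths.

### 5.2 General Circuits

**Theorem 11.** *If $w=\mathsf w_\mu(G,S)\ge3/2$, then $\mathsf{ex}(Q)\ge w/3$.*

#### 5.2.1 Defining the Bad Instances

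Let $\hat G$ be the blow-up of $G$, and let $I=\hat V\setminus\hat S$. Consider symmetric matrices $M$ indexed by $\hat V$ that have ones on the diagonal and all other non-zero entries on edges of $\hat G$. The *Schur complement* of $M$ is

$$\Lambda=M_{\hat S\hat S}-M_{\hat SI}M_{II}^{-1}M_{I\hat S}.$$

If $I$ is empty, then $\Lambda=M$.

**Lemma 12.** *There is a rational positive definite $M$ of this form such that $\operatorname{rank}\Lambda_{\hat X\hat Y}\ge L\kappa(X)$ for every partition $(X,Y)$ of $S$.*

*Proof.* Regard the entries on edges as indeterminates. Fix $(X,Y)$, take the paths from Observation 10, and consider the minor of $\Lambda_{\hat X\hat Y}$ indexed by their endpoints.

Set the entries on these paths to $-1/3$ and all other edge entries to zero. The adjacency matrix of a union of disjoint paths has norm at most $2$, so $M_{II}^{-1}$ expands as a geometric series. For $u\ne v$ it follows that $-\Lambda_{uv}$ is a sum over the walks from $u$ to $v$ along path edges with all inner vertices in $I$. A walk with $j$ edges contributes $3^{-j}$. The sum is positive exactly if $u$ and $v$ are the two ends of one path. Hence the minor is a non-zero rational function.

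There are finitely many partitions. Choose a rational point at which all these minors are non-zero, close enough to the origin that $M$ is positive definite. ∎

Fix this $M$ and an integer $d\ge1$. We view an assignment of vectors in $\mathbb R^d$ to vertices as a matrix with $d$ columns. For assignments $x$ on $\hat V$ and $a$ on $\hat S$, define

$$\mathcal E(x)=\sum_{u,v\in\hat V}M_{uv}\langle x_u,x_v\rangle,\qquad \lambda(a)=\sum_{u,v\in\hat S}\Lambda_{uv}\langle a_u,a_v\rangle .$$

The *harmonic extension* $\bar a$ of $a$ takes the value $-M_{II}^{-1}M_{I\hat S}\,a$ on $I$. Completing the square gives

$$\mathcal E(x)\ \ge\ \mathcal E(\bar a)=\lambda(a)\qquad\text{for every extension $x$ of $a$.}\tag{2}$$

Let $c$ be a positive common denominator of the entries of $M_{II}^{-1}M_{I\hat S}$. For large $n$, let $\mathcal U$ be the set of assignments on $\hat S$ with all entries in $\{c,2c,\dots,nc\}$. For $a\in\mathcal U$, the entries of $\bar a$ are integers of absolute value at most $c'n$, for a constant $c'$.

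The Gram matrix $(\langle\bar a_u,\bar a_v\rangle)_{u,v}$ therefore takes $O(n^{2|\hat V|^2})$ values. Let $\Gamma$ be a most frequent value, and let $\mathcal T\subseteq\mathcal U$ be the set of assignments that produce it. Then

$$|\mathcal T|=\Omega\big(n^{d|\hat S|-2|\hat V|^2}\big).\tag{3}$$

We can now define the instance.

- A value of $v\in V$ assigns a vector in $\{-c'n,\dots,c'n\}^d$ to each copy of $v$.
- The relation $R_e$ requires $\langle x_u,x_v\rangle=\Gamma_{uv}$ for all $u,v\in\hat e$, including $u=v$.

Since $|\hat e|\le L$, the instance has size $O(n^{dL})$.

#### 5.2.2 Analysis

Every vertex and every edge of $\hat G$ lies in some $\hat e$. So all solutions have the same energy $\mathcal E_0=\sum_{u,v}M_{uv}\Gamma_{uv}$. By (2),

$$\text{every answer $a$ has }\lambda(a)\le\mathcal E_0,\ \text{ and every $a\in\mathcal T$ is an answer with }\lambda(a)=\mathcal E_0.\tag{4}$$

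There may be many answers outside $\mathcal T$, and we need no further information about them.

**Lemma 13.** *Every $(X,Y)$-rectangle $\mathcal R$ of answers satisfies $|\mathcal R\cap\mathcal T|=O\big(n^{d|\hat S|-dL\kappa(X)}\big)$.*

*Proof.* Let $\rho=\operatorname{rank}\Lambda_{\hat X\hat Y}$. Write $\Lambda_{\hat X\hat Y}=\Phi^{\mathsf T}\Psi$, where $\Phi$ and $\Psi$ are rational matrices with $\rho$ linearly independent rows each. Let $a_X$ and $a_Y$ be the two parts of an assignment $a$. The terms of $\lambda(a)$ that involve both parts sum to $2\langle\Phi a_X,\Psi a_Y\rangle$, where the inner product of matrices is taken entrywise.

Let $a,b\in\mathcal R\cap\mathcal T$. Both $a_X\times b_Y$ and $b_X\times a_Y$ are answers, so (4) gives

$$0\le\lambda(a)+\lambda(b)-\lambda(a_X\times b_Y)-\lambda(b_X\times a_Y)=2\big\langle\Phi(a_X-b_X),\,\Psi(a_Y-b_Y)\big\rangle .$$

Suppose that $\Phi a_X+\Psi a_Y=\Phi b_X+\Psi b_Y$. The right-hand side then equals $-2\|\Phi(a_X-b_X)\|^2$. Hence $\Phi a_X=\Phi b_X$ and $\Psi a_Y=\Psi b_Y$.

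So on $\mathcal R\cap\mathcal T$, the pair $(\Phi a_X,\Psi a_Y)$ is determined by its sum. The sum has $d\rho$ entries, each of bounded denominator and absolute value $O(n)$. Thus the pair takes $O(n^{d\rho})$ values.

The linear map $a\mapsto(\Phi a_X,\Psi a_Y)$ has rank $2d\rho$. Within a fibre, suitable $d|\hat S|-2d\rho$ coordinates determine the rest, so a fibre contains at most $n^{d|\hat S|-2d\rho}$ points of $\mathcal U$. Multiply the two bounds and use $\rho\ge L\kappa(X)$. ∎

*Proof of Theorem 11.* The rectangles from Lemma 8 cover $\mathcal T$. By (3) and Lemma 13, every circuit for the answers has size $\Omega(n^{dLw/3-2|\hat V|^2})$. Lemma 9 now gives

$$\mathsf{ex}(Q)\ge\frac w3-\frac{2|\hat V|^2}{dL}.$$

This holds for every $d$, and $\hat V$ does not depend on $d$. ∎

### 5.3 Deterministic Circuits

**Theorem 14.** *If $w=\mathsf w_\mu(G\langle S\rangle)\ge3/2$, then $\mathsf{dex}(Q)\ge w/6$.*

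#### 5.3.1 Defining the Bad Instances

In this subsection $\kappa$ refers to $G\langle S\rangle$, and $F$ is the edge set of the blow-up of $G\langle S\rangle$. Let $\mathbb F$ be a field whose order $q$ is a large power of two, with trace $\operatorname{Tr}\colon\mathbb F\to\{0,1\}$.

Choose non-zero coefficients $c_f\in\mathbb F$ for $f\in F$ such that, for every partition $(X,Y)$, the $\hat X\times\hat Y$ matrix of coefficients has rank at least $L\kappa(X)$. Entries on non-edges are zero. Such a choice exists. The paths of Observation 10 are now single edges, so they form a matching, and the minor on its endpoints is a non-zero polynomial in the $c_f$. The product of these minors and of all $c_f$ has degree independent of $q$, so it has a non-root once $q$ is large.

For $x\in\mathbb F^{\hat S}$ and $f=\{u,v\}\in F$, define the bit

$$b_f(x)=\operatorname{Tr}(c_fx_ux_v).$$

We partition $F$ into non-empty *groups*, independently of $q$. Each copy of an edge of $G[S]$ forms a group of its own. For every other edge of $G\langle S\rangle$, choose a component $C$ of $G-S$ adjacent to both ends, and put all copies of the edge into the group $F_C$.

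The instance has the following domains.

- A free variable assigns an element of $\mathbb F$ to each of its copies.
- If $F_C\neq\emptyset$, a variable in $C$ holds a *certificate*: an edge $f\in F_C$ together with values for its two ends that make $b_f$ equal to one.
- All other variables have a single value, the same for each.

The quantified variables of an edge $e\in E_H$ lie in one component of $G-S$. The relation $R_e$ requires that they are equal, and that their certificate, if any, agrees with the free variables of $e$. It also requires $b_f=1$ for all $f\in F$ with $f\subseteq\hat e$. The instance has size $O(q^{L+2})$.

Each component $C$ is connected, so it holds a single certificate, which is checked against every variable in $\partial C$. The answer set is therefore

$$\mathsf{Ans}=\{x\in\mathbb F^{\hat S}:\ \text{every group contains an $f$ with }b_f(x)=1\}.$$

#### 5.3.2 Analysis

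Let $\psi(x)=(-1)^{\sum_{f\in F}b_f(x)}$. Expectations are over uniform $x\in\mathbb F^{\hat S}$.

**Lemma 15.** *We have $\big|\mathbb E[\psi\cdot1_{\mathsf{Ans}}]\big|=2^{-|F|}+O(1/q)$.*

*Proof.* Let $\emptyset\ne F'\subseteq F$, and let $u$ be an end of an edge in $F'$. Averaging $(-1)^{\sum_{f\in F'}b_f}$ over $x_u$ gives zero unless a certain non-zero linear form in the other coordinates vanishes. This has probability $1/q$. By Fourier inversion, the distribution of $(b_f)_{f\in F}$ is within $O(1/q)$ of uniform.

For uniform bits, the expectation is a product over the groups. A group $J$ contributes $2^{-|J|}\sum_{0\ne b\in\{0,1\}^J}(-1)^{|b|}=-2^{-|J|}$. ∎

**Lemma 16.** *Every $(X,Y)$-rectangle $\mathcal R$ satisfies $\big|\mathbb E[\psi\cdot1_{\mathcal R}]\big|\le q^{-L\kappa(X)/2}$.*

*Proof.* This is Lindsey's lemma. Write $x=y\times z$ according to the partition. Let $K$ be the $\hat X\times\hat Y$ coefficient matrix and $\chi=(-1)^{\operatorname{Tr}}$. Then $\psi(x)1_{\mathcal R}(x)=g(y)h(z)\chi(y^{\mathsf T}Kz)$ for functions $g,h$ of absolute value at most one. By Cauchy–Schwarz, the squared expectation is at most

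$$\mathbb E_y\big(\mathbb E_z\,h(z)\chi(y^{\mathsf T}Kz)\big)^2\le\Pr_{z,z'}[Kz=Kz']=q^{-\operatorname{rank}K}.\qquad∎$$

*Proof of Theorem 14.* Apply Lemma 8 to $G\langle S\rangle$. A deterministic circuit of size $s$ writes $1_{\mathsf{Ans}}$ as a sum of at most $s$ indicator functions of rectangles with $\kappa(X)\ge w/3$. Lemmas 15 and 16 give $s=\Omega(q^{Lw/6})$. By Lemma 9,

$$\mathsf{dex}(Q)\ge\frac{L}{L+2}\cdot\frac w6,$$

and the common denominator $L$ can be arbitrarily large. ∎

Theorems 11 and 14 prove the lower bounds of Theorem 3. For the star of Example 1, the contract is a $k$-clique and each free variable can have weight one. Hence $\mathsf{dex}(Q_k)\ge k/6$, whereas $\mathsf{ex}(Q_k)=1$.

*Proof of Theorem 2.* The constant function $1/r$ is a fractional independent set. So $\mathsf{taw}(Q)\ge(\mathsf{ttw}(Q)+1)/r$ and $\mathsf{caw}(Q)\ge(\mathsf{ctw}(Q)+1)/r$. The upper bounds were proved in Section 3.1. ∎

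## 6 Adaptive Width Upper Bounds

### 6.1 Preliminaries to the Proof

We treat both circuit models together. Let $G$ be a graph and $H$ a hypergraph on $V$, such that every vertex lies in an edge of $H$ and every edge of $H$ is a clique of $G$. Let $\emptyset\ne S\subseteq V$. Suppose that $\mathsf w_\mu(G,S)\le a$ for every fractional independent set $\mu$ of $H$. We may assume that $a$ exceeds a sufficiently large absolute constant.

A *cost function* assigns a number $c(v\mid Z)\ge0$ to each $v\in V$ and $Z\subseteq V\setminus\{v\}$, subject to two conditions.

- **(C1)** If $Z'\cap\partial\{v\}\subseteq Z$, then $c(v\mid Z)\le c(v\mid Z')$.
- **(C2)** If $v_1,\dots,v_j$ are distinct vertices of one edge of $H$, then $\sum_i c(v_i\mid\{v_1,\dots,v_{i-1}\})\le1$.

The *potential* $\varphi(Z)$ is the minimum of $\sum_{v\in Z}c(v\mid Z_{<v})$ over all linear orders of $Z$, where $Z_{<v}$ is the set of predecessors of $v$. It is modelled on the function $b^*$ of [Mar13]. The conditions imply $\varphi(Z\cup\{v\})\le\varphi(Z)+1$.

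We use the following structure theorem.

**Theorem 17** ([ARV09])**.** *For every $\gamma>0$ there is a $\gamma'>0$ with the following property. Let $z_1,\dots,z_n$ be unit vectors, where $n\ge2$. Suppose that their squared distances satisfy the triangle inequality and have average at least $\gamma$. Then there are two sets of at least $\gamma'n$ indices each, such that all squared distances between the two sets are at least $\gamma'/\sqrt{\log n}$.*

**Corollary 18.** *There is an absolute constant $\eta_0>0$ with the following property. Let $(g_u)$ be a family of $m$ random signs on a common finite probability space, and let $\varrho(u,v)=\Pr[g_u\ne g_v]$. Let $\nu$ be a distribution on the indices with $\mathbb E_{u,v\sim\nu}\,\varrho(u,v)\ge1/10$. Then there are two index sets of measure at least $\eta_0$ at $\varrho$-distance at least $\eta_0/\sqrt{\log 2m}$.*

*Proof.* The $g_u$ are unit vectors in $L^2$ with squared distances $4\varrho$, and $\varrho$ satisfies the triangle inequality. Take $\lfloor100m\,\nu(u)\rfloor$ copies of each $g_u$. Rounding discards measure at most $1/100$, so $\varrho$ averages at least $8/100$ over the copies. Apply Theorem 17. ∎

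### 6.2 Finding the Decomposition

Fix a cost function. The first lemma is Marx's rounding argument [Mar13], adapted to this setting.

**Lemma 19.** *Let $s\colon E_H\to\mathbb R^{\ge0}$ have total weight at most $a$. Give each vertex the length $x(v)=\sum_{e\ni v}s(e)$, and each path the total length of its vertices. Suppose every path in $G$ from $A$ to $B$ has length at least $\delta>0$. Then some set $Z$ with $\varphi(Z)\le28a/\delta$ meets all these paths.*

*Proof.* Let $d(v)$ be the least length of a path from $A$ to $v$, and ignore unreachable vertices. Adjacent vertices satisfy $|d(u)-d(v)|\le\max(x(u),x(v))$.

If $x(v)>0$, let $\ell(v)$ be the power of two in $[x(v),2x(v))$, with an exponent that may be negative. Put $i(v)=\lfloor d(v)/\ell(v)\rfloor$ and

$$J_v=\big[(i(v)-3)\ell(v),\ (i(v)+4)\ell(v)\big).$$

For $t\in(0,\delta]$ let $Z_t=\{v:x(v)>0,\ t\in J_v\}$. On a path from $A$ to $B$, the first vertex with $d(v)\ge t$ satisfies $d(v)-x(v)<t$. It therefore lies in $Z_t$.

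Order the vertices of positive length by non-increasing $\ell$. Let $u$ be an earlier neighbour of $v$ with $i(u)\equiv i(v)\pmod 2$. We claim that $J_v\subseteq J_u$.

- If $\ell(u)=\ell(v)$, then $|i(u)-i(v)|\le1$, so the two intervals are equal.
- Otherwise every point of $J_v$ is within $4\ell(v)+\ell(u)\le3\ell(u)$ of $d(u)$, and so lies in $J_u$.

Let $\Pi(v)$ be the set of these earlier neighbours, and put $\gamma(v)=c(v\mid\Pi(v))$. Set $\gamma(v)=0$ if $x(v)=0$. Applying (C1) and (C2) to the two parity classes gives $\gamma(e)\le2$ for all $e\in E_H$.

If $v\in Z_t$, then $\Pi(v)\subseteq Z_t$ by the claim. Thus $\varphi(Z_t)\le\gamma(Z_t)$ by (C1), and

$$\int_0^\delta\varphi(Z_t)\,dt\le14\sum_vx(v)\gamma(v)=14\sum_es(e)\gamma(e)\le28a .$$

Some $Z_t$ is as required. ∎

Next we find balanced separators. Components without free variables are exempt from the balance condition.

**Lemma 20.** *There are an absolute constant $\eta>0$ and a number $K=O(a\sqrt{\log a})$ with the following property. For every distribution $\nu$ on $V$ there is a set $Z$ with $\varphi(Z)\le K$ such that every component of $G-Z$ meeting $S$ has measure at most $1-\eta$.*

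*Proof.* Put $\varepsilon=\eta_0/(20\sqrt{\log a})$, $K=28a/\varepsilon$ and $\eta=\min(0.01,\,0.99\eta_0)$.

*Step 1: a random separator.* Call a set *halving* if, after its removal, every component meeting $S$ has measure at most $1/2$. We claim that every tree decomposition $(T,\beta)$ of a torso $G\langle U\rangle$ with $U\supseteq S$ has a halving bag.

Place each vertex of $U$ at a node whose bag contains it. Place each component $C$ of $G-U$ at a node whose bag contains $\partial C$. Choose $t$ such that every component of $T-t$ receives measure at most $1/2$.

Let $D$ be a component of $G-\beta(t)$ meeting $S$. Then $D\cap U$ is non-empty and connected in $G\langle U\rangle-\beta(t)$. So all bags meeting it lie in one component of $T-t$. Every component of $G-U$ inside $D$ has a neighbour in $D\cap U$, so all of $D$ is placed in that component of $T-t$. This proves the claim.

Thus every fractional independent set admits a halving set of weight at most $a$. By the minimax theorem, there is a random halving set $\mathbf Z$ with $\mathbb E\,\mu(\mathbf Z)\le a$ for all fractional independent sets $\mu$. By linear programming duality, there is an $s$ as in Lemma 19 with $x(v)\ge\Pr[v\in\mathbf Z]$ for all $v$.

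Let $\operatorname{dist}$ denote the least length of a connecting path. The probability that $\mathbf Z$ meets a path is at most the length of that path.

*Step 2: vertices far from $S$.* Suppose the vertices with $\operatorname{dist}(v,S)\ge1/10$ have measure at least $1/10$. Lemma 19 separates them from $S$ at potential $280a\le K$, and we are done. So assume otherwise.

Partition $V$ into the components of $G-\mathbf Z$ and the singletons of $\mathbf Z$. Draw $u,v\sim\nu$ independently. With probability at least $8/10$, the vertex $u$ lies in a component meeting $S$. Since $\mathbf Z$ is halving, $u$ and $v$ lie in the same part with probability at most $2/10+1/2$.

Give the parts independent uniform signs, and let $\varrho(u,v)$ be the probability that $u$ and $v$ receive different signs. Then $\varrho\le\operatorname{dist}$ and $\mathbb E\,\varrho(u,v)\ge3/20$.

*Step 3: a small net.* Apply Lemma 19 with $A=B=\{v:x(v)\ge\varepsilon\}$. This gives a set $Z_0$ of potential at most $K$ that contains all these vertices. We are done unless $G-Z_0$ has a component $D$ with $\nu(D)>0.99$.

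Let $\mathcal N\subseteq D$ be a maximal set whose distinct members have $\operatorname{dist}>4\varepsilon$. If $|\mathcal N|\ge2$, then each $u\in\mathcal N$ starts an induced path in $G[D]$ of length in $[\varepsilon,2\varepsilon)$: take an initial segment of an induced path to another member. An edge of $H$ is a clique of $G$. So it meets at most one of these paths, in at most two vertices. Hence $\varepsilon|\mathcal N|\le2a$. In all cases $2|\mathcal N|\le a^4$, since $a$ is large.

*Step 4: rounding.* Map each vertex of $D$ to a member of $\mathcal N$ within $\varrho$-distance $4\varepsilon$. Condition $\nu$ on $D$ and transfer it along this map. Under the resulting distribution, $\varrho$ has mean at least $3/20-2/100-8\varepsilon\ge1/10$.

Corollary 18 gives two subsets of $\mathcal N$ at $\varrho$-distance at least $10\varepsilon$. Their preimages $A,B$ have $\nu$-measure at least $0.99\eta_0$ each and satisfy $\operatorname{dist}(A,B)\ge2\varepsilon$. Separate them by Lemma 19. Every remaining component misses $A$ or $B$. ∎

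**Lemma 21.** *There are a set $U\supseteq S$ and a tree decomposition of $G\langle U\rangle$ in which every bag is contained in a set of potential $O(a\sqrt{\log a})$.*

*Proof.* Let $K'=(K+1)/\eta$. We recursively process pairs $(C,W)$, where $C$ is connected and meets $S$, $\partial C\subseteq W$, and $\varphi(W)\le K'$. We start with $(C,\emptyset)$ for each component $C$ of $G$ that meets $S$, and discard the other components.

Given $(C,W)$, choose $v\in C\cap S$ and put $W'=W\cup\{v\}$. Take an optimal order of $W'$. Define $\omega(u)=c(u\mid W'_{<u})$ on $W'$ and $\omega=0$ elsewhere, so that $\omega(V)\le K'+1$. Apply Lemma 20 to $\omega/\omega(V)$, or to any distribution if $\omega=0$, and let $Z$ be the resulting set. Create the bag

$$\beta=\partial C\cup\{v\}\cup(Z\cap C).$$

It lies in $W'\cup Z$, which by (C1) has potential at most $K'+1+K$.

Every component $C'$ of $G[C\setminus\beta]$ has $\partial C'\subseteq\beta$. Discard $C'$ if it misses $S$. Otherwise $C'$ lies in a component $D$ of $G-Z$ meeting $S$, and $\partial C'\subseteq W''$ for $W''=Z\cup(W'\cap D)$.

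Order $W''$ by first listing $Z$ optimally and then $W'\cap D$ in its old order. All neighbours of a vertex of $D$ lie in $D\cup Z$, so no vertex of $W'\cap D$ loses an earlier neighbour. By (C1),

$$\varphi(W'')\le K+\omega(D)\le K+(1-\eta)(K'+1)\le K'.$$

Process $(C',W'')$ and attach its bag below $\beta$. The recursion ends because $C$ shrinks. Join the resulting trees arbitrarily.

Let $U$ be the union of the bags. It contains $S$, and the bags form a tree decomposition of $G[U]$. The discarded sets are the components of $G-U$, and the neighbourhood of each lies in a bag. So we have a tree decomposition of $G\langle U\rangle$. ∎

### 6.3 Building the Circuits

It remains to obtain cost functions from a database. We use the familiar device of splitting tuples by their degrees.

**Lemma 22.** *Let $N\ge2$, and let $P$ be $G$-local with $\big|P|_e\big|\le N$ for all $e\in E_H$. Then $P|_S$ has a circuit of size $O(N^{C'a\sqrt{\log a}})$, for an absolute constant $C'$. If $S=V$, the circuit is deterministic.*

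*Proof.* For $p\in P$, $e\in E_H$ and $X\subseteq e$, let $n_{e,X}(p)$ be the number of members of $P|_e$ that agree with $p$ on $X$. Partition $P$ according to the vector of all values $l_{e,X}=\lfloor\log n_{e,X}(p)\rfloor$. There are polylogarithmically many classes. Each class is $G$-local, because $n_{e,X}(p)$ depends only on $p|_e$.

Fix a non-empty class $P'$. Let $\deg(v\mid Z)$ be the largest number of values taken by $v$ in a set of members of $P'$ that agree on $Z\cap\partial\{v\}$.

Let $v\in e$ and $X\subseteq e\setminus\{v\}$. An assignment to $X$ occurring in $P'$ has fewer than $2^{l_{e,X}+1}$ extensions in $P|_e$. Each value of $v$ that accompanies it in $P'$ accounts for at least $2^{l_{e,X\cup\{v\}}}$ of them. Therefore

$$\deg(v\mid X)\le2^{\,l_{e,X}+1-l_{e,X\cup\{v\}}}.$$

Put $N'=2^{|V|}N$ and $c(v\mid Z)=\log\deg(v\mid Z)/\log N'$. Condition (C1) holds by definition, and (C2) follows by telescoping the displayed bound.

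Choosing values along an optimal order shows that $\big|P'|_Z\big|\le(N')^{\varphi(Z)}$ for all $Z$. Lemmas 21 and 6 therefore give a circuit for $P'|_S$ with exponent $O(a\sqrt{\log a})$. Take the union over all classes.

If $S=V$, then $U=S$, so each of these circuits is deterministic. The classes are disjoint, so their union is deterministic too. ∎

*Proof of Theorem 3.* The lower bounds were proved in Section 5. For the upper bound on $\mathsf{ex}(Q)$, apply Lemma 22 to $\operatorname{Hom}(\mathcal A,\mathcal B)$, with the Gaifman graph and hypergraph of $Q$.

For $\mathsf{dex}(Q)$, apply it to $Q(\mathcal B)$, with the graph $G\langle S\rangle$ and the hypergraph formed by the non-empty sets $e\cap S$. By Lemma 6, $Q(\mathcal B)$ is $G\langle S\rangle$-local. Fractional independent sets of this hypergraph extend by zero to those of $H$, so the hypothesis of Section 6.1 holds with $\mathsf{caw}(Q)$.

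Both widths are at least one. Raising them to the constant assumed in Section 6.1 only affects $C$. ∎

## 7 Conclusions

Projection splits the classification of factorised representations in two. A general circuit may keep whichever quantified variables help to decompose the query, which leads to torso treewidth. For cores of bounded arity, a deterministic circuit gains at most a constant factor in the exponent over eliminating all quantified variables first.

Three questions remain open. First, we do not know the exact exponents: the factor three comes from comparing bags with single cuts in Lemma 7. Second, for unbounded arity our upper and lower bounds differ by a factor of order $\sqrt{\log 2w}$. Third, we have classified size only. A circuit reveals whether the answer set is empty, so building the linear-size circuit for the star with an attached clique requires solving a clique problem. A classification of construction time must therefore also account for the parts of the query that a torso discards.

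## References

- [ACJR21] M. Arenas, L. A. Croquevielle, R. Jayaram, C. Riveros. When is approximate counting for conjunctive queries tractable? STOC 2021.
- [ARV09] S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM* 56, 2009.
- [BCMS16] S. Bova, F. Capelli, S. Mengel, F. Slivovsky. Knowledge compilation meets communication complexity. IJCAI 2016.
- [Beh46] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS* 32, 1946.
- [BV23] C. Berkholz, H. Vinall-Smeeth. A dichotomy for succinct representations of homomorphisms. ICALP 2023.
- [BV25] C. Berkholz, H. Vinall-Smeeth. Factorised representations of join queries: tight bounds and a new dichotomy. arXiv:2503.20438.
- [CIM98] E. B. Curtis, D. Ingerman, J. A. Morrow. Circular planar graphs and resistor networks. *Linear Algebra Appl.* 283, 1998.
- [CM77] A. K. Chandra, P. M. Merlin. Optimal implementation of conjunctive queries in relational data bases. STOC 1977.
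- [CM15] H. Chen, S. Mengel. A trichotomy in the complexity of counting answers to conjunctive queries. ICDT 2015.
- [Dar01] A. Darwiche. Decomposable negation normal form. *J. ACM* 48, 2001.
- [DM13] A. Durand, S. Mengel. Structural tractability of counting of solutions to conjunctive queries. arXiv:1303.2059.
- [FHL08] U. Feige, M. Hajiaghayi, J. R. Lee. Improved approximation algorithms for minimum weight vertex separators. *SIAM J. Comput.* 38, 2008.
- [HLMR24] J. Hodor, H. La, P. Micek, C. Rambaud. Quickly excluding an apex-forest. Preprint, 2024.
- [JS24] B. M. P. Jansen, C. M. F. Swennenhuis. Steiner tree parameterized by multiway cut and even less. ESA 2024.
- [Lan26] M. Lanzinger. FPT iff PTIME for homomorphism problems on sparse-incidence and bounded-independence patterns. arXiv:2609.21840.
- [LLW88] N. Linial, L. Lovász, A. Wigderson. Rubber bands, convex embeddings and graph connectivity. *Combinatorica* 8, 1988.
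- [Mar10] D. Marx. Can you beat treewidth? *Theory of Computing* 6, 2010.
- [Mar11] D. Marx. Tractable structures for constraint satisfaction with truth tables. *Theory Comput. Syst.* 48, 2011.
- [Mar13] D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *J. ACM* 60, 2013.
- [Min62] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
- [OZ15] D. Olteanu, J. Závodný. Size bounds for factorised representations of query results. *ACM Trans. Database Syst.* 40, 2015.
- [PTW25] E. Protopapas, D. M. Thilikos, S. Wiederrecht. Colorful minors. Preprint, 2025.
- [RS91] N. Robertson, P. D. Seymour. Graph minors X: obstructions to tree-decomposition. *J. Combin. Theory Ser. B* 52, 1991.
- [Sau03] M. Sauerhoff. Approximation of Boolean functions by combinatorial rectangles. *Theoret. Comput. Sci.* 301, 2003.
- [SV27] A. T. Schoell, H. Vinall-Smeeth. A tractable circuit map for join queries. arXiv:2612.46474.
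- [VC17] P. Vrana, M. Christandl. Entanglement distillation from Greenberger–Horne–Zeilinger shares. *Comm. Math. Phys.* 352, 2017.
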